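# Exact minimax risk and sharp adaptation for signals in modulation spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Modulation norms quantify how a signal is spread over the time-frequency plane. For signals observed in white noise, Dahlke, Heuer, Holzmann and Tafo determined the minimax risk over weighted modulation balls with exponent $p\le2$ up to a logarithmic factor. We determine it up to a factor $1+o(1)$, for the norm defined by the short-time Fourier transform itself. The result covers every $0<p<\infty$, every real Schwartz window, and all asymptotically homogeneous weights of sufficient growth. A single Gabor frame estimator attains the exact constant without knowing the exponent, window, weight or radius. The constant solves a nonlinear water-filling problem and equals Pinsker's constant for $p=2$. For $p<2$ it depends on the window, and at low smoothness it is governed by the best constant in Lieb's uncertainty inequality.

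*Index Terms*—exact constant, Gabor frame, minimax estimation, modulation space, sharp adaptation, uncertainty principle.

## I. INTRODUCTION

A signal whose frequency content drifts with time is naturally described by its short-time Fourier transform (STFT)

$$V_gf(z)=\langle f,\pi(z)g\rangle,\qquad \pi(z)g(t)=e^{2\pi i\langle\omega,t\rangle}g(t-x),\qquad z=(x,\omega)\in\mathbb R^{2d},\tag{1}$$

where $g$ is a window. The modulation norm of $f$ is a weighted $L^p$-norm of $V_gf$; see Gröchenig [10] and, for $p<1$, Galperin and Samarah [9].

We study the recovery of a real signal $f$ of bounded modulation norm from

$$dY(x)=f(x)\,dx+\varepsilon\,dW(x),\qquad x\in\mathbb R^d.\tag{2}$$

Dahlke, Heuer, Holzmann and Tafo [3, Theorems 3–5] treated $0<p\le2$ and two families of polynomial weights. They proved a minimax lower bound, showed that universal thresholding of Gabor coefficients comes within a factor of order $\log(1/\varepsilon)$ of it, and suggested that the logarithm can be removed. Tafo [14] extended the thresholding approach to $\alpha$-modulation spaces in dimension one.

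We close this gap, including the constant. For the weight $(1+\|z\|_2^2)^{s/2}$ and the ball of radius $A$, the minimax risk is asymptotically equal to

$$\kappa_{g,p}\Big(\frac{ps}{2d}\Big)\Big(\frac{\pi^d}{d!}\Big)^{\frac{ps}{2d+ps}}A^{\frac{2dp}{2d+ps}}\ \varepsilon^{\frac{2d(2-p)+2ps}{2d+ps}},\tag{3}$$

with $\kappa_{g,p}$ defined in Section III. One estimator attains (3), and its analogues for other weights, for all parameters simultaneously.

Exact constants were previously available in two related settings. The first is that of ellipsoids, which goes back to Pinsker [12]. Allard and Bölcskei [1] recently obtained Pinsker's theorem on $\mathbb R^d$ for ellipsoids defined by pseudodifferential operators, with a constant determined by phase-space volume. Their spectral method corresponds to $p=2$, where our formula agrees with theirs. The second setting is that of Besov bodies, which are defined through coefficients in an orthonormal basis. There Donoho and Johnstone [5, 7] reduced the minimax risk to scalar Bayes problems, and Zhang [16] achieved exact adaptation. Such sequence results can be transferred to function spaces by norm equivalences, which preserve rates but lose constants. To our knowledge, no exact constant was known for an STFT norm with $p\neq2$.

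The difficulty is that the norm couples neighbouring coefficients, which in a redundant frame also satisfy linear constraints. We use the minimax Bayes method of [5, 7, 12], but replace the scalar problem by a problem on a large time-frequency cube. Signals are cut into such cubes and reassembled from them with a vanishing relative loss, in the spirit of the bracketing proofs of Weyl's law.

Section II introduces the weights and the frame. Section III presents the estimator, an oracle inequality and the main theorem. The constant is studied in Section IV, and Section V concludes. All proofs are in Section VI.

## II. MODULATION SPACES AND GABOR FRAMES

Let $0<p<\infty$, and let $g$ be a real Schwartz function with $\|g\|_2=1$. We write $\|\cdot\|_p$ for the (quasi-)norms of both $L^p$ and $\ell^p$.

Call a continuous weight $m>0$ on $\mathbb R^{2d}$ *admissible* if $m(x,-\omega)=m(x,\omega)$ and $m(z)/m_\infty(z)\to1$ as $\|z\|_2\to\infty$. Here $m_\infty$ is continuous, positive off the origin, and satisfies

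$$m_\infty(\Delta_tz)=t\,m_\infty(z),\qquad \Delta_t=\operatorname{diag}(t^{\gamma_1},\dots,t^{\gamma_{2d}}),\quad t>0,$$

for some $\gamma_i>0$. Set

$$\gamma=\textstyle\sum_i\gamma_i,\qquad \beta=p/\gamma,\qquad \Omega=\operatorname{vol}\{m_\infty\le1\},$$

so that $\operatorname{vol}\{m_\infty\le t\}=\Omega t^\gamma$. We always assume

$$\beta>p/2-1.\tag{4}$$

For $p\le2$ this is automatic. For $p>2$ it says that $1/m\in L^{2p/(p-2)}$, which embeds the modulation space in $L^2$. The parameter set is

$$\mathcal B=\{f\in L^2(\mathbb R^d;\mathbb R):\ \|m\,V_gf\|_p\le A\}.\tag{5}$$

We use one frame for all these sets, of the type introduced in [4]. Fix $h$ such that $\hat h$ is smooth, real, even and supported in $[-1,1]^d$, with $\sum_{j\in\mathbb Z^d}\hat h(\cdot-j)^2=2^{-d}$. Then $h$ is real and $\|h\|_2^2=2^{-d}$. Put

$$\Lambda=(\tfrac12\mathbb Z+\tfrac14)^d\times(\mathbb Z+\tfrac12)^d,\qquad h_\lambda=\pi(\lambda)h,\qquad UF=(\langle F,h_\lambda\rangle)_{\lambda\in\Lambda}.$$

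Fourier series on cubes of side two show that $U$ is an isometry from complex $L^2$ into $\ell^2(\Lambda)$. Thus $P=UU^*$ is an orthogonal projection with diagonal entries $2^{-d}$. Moreover,

$$\overline{h_{(x,\omega)}}=h_{(x,-\omega)},\qquad h_{\lambda+\nu}=\pi(\nu)h_\lambda\quad(\nu\in2\mathbb Z^{2d}).\tag{6}$$

Real signals are therefore determined by their coefficients in the half-space $\mathbb H=\{\omega_1>0\}$.

## III. BLOCK ESTIMATORS, ORACLE INEQUALITIES AND EXACT RISK

A *standard noise vector* $\xi$ has complex coordinates whose real and imaginary parts are all independent $\mathcal N(0,1/2)$. For a square-integrable random vector $\Theta$ independent of $\xi$, write

$$\operatorname{mmse}(\Theta)=\mathbb E\|\Theta-\mathbb E[\Theta\mid\Theta+\xi]\|_2^2.$$

For $L\in\{4,4^2,\dots\}$ let $Q=[0,L)^{2d}$ and $\Lambda_L=\Lambda\cap Q$, a set of $2^dL^{2d}$ points. Vectors indexed by subsets of $\Lambda$ are extended by zero. For finitely supported $\theta$ define

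$$J_L(\theta)=\|V_gU^*\theta\|_p^p+L^{p/4}\|\theta-P\theta\|_p^p.\tag{7}$$

The second term penalizes sequences that are not the coefficients of a signal. By (6), $J_L$ is invariant under shifts in $2\mathbb Z^{2d}$. The largest Bayes risk per unit volume at cost $a\ge0$ is

$$\rho_L(a)=L^{-2d}\sup\{\operatorname{mmse}(\Theta):\ \Theta\in\mathbb C^{\Lambda_L},\ \mathbb EJ_L(\Theta)\le aL^{2d}\}.\tag{8}$$

To such a function $\varrho$ we attach the water-filling value

$$\kappa(\varrho,\beta)=\sup\Big\{\int_0^\infty\varrho(a(t))\,dt:\ a\ge0,\ \int_0^\infty t^\beta a(t)\,dt\le1\Big\}.\tag{9}$$

### *The estimator*

For $\varepsilon<1$ let $n=\lceil\sqrt{\log(1/\varepsilon)}\rceil$ and $K=4^{n^3}$. Partition $[-K,K)^{2d}\cap\{\omega_1\ge0\}$ into cubes $G$ of side $4^n$, called *tiles*. Each contains $N=2^d4^{2dn}$ points of $\Lambda$. Let $\Lambda^\varepsilon$ be the set of all these points.

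*Whitening.* For real $\psi$ we have $\sum_{\lambda\in\Lambda\cap\mathbb H}|\langle\psi,h_\lambda\rangle|^2=\frac12\|\psi\|_2^2$. Hence the real covariance matrix of $(\int\overline{h_\lambda}\,dW)_{\lambda\in\Lambda^\varepsilon}$ is at most $\frac12I$. Adding an independent centred Gaussian vector $\zeta$ with the complementary covariance gives

$$y_\lambda=\varepsilon^{-1}\int\overline{h_\lambda}\,dY+\zeta_\lambda=\theta_\lambda+\xi_\lambda,\qquad \theta=Uf/\varepsilon,\tag{10}$$

with standard noise $\xi$.

*Candidate rules.* For each $L$, consider the maps $\mathbb C^{\Lambda_L}\to\mathbb C^{\Lambda_L}$ that are, in real coordinates, polynomials with rational coefficients times $e^{-\|y\|_2^2}$. They are dense in $L^2(dy)$. Enumerate them, for all $L$ together, as $\phi_1,\phi_2,\dots$, with block sides $L_1,L_2,\dots$. Let $\mathsf S_\mu(y)=(1-\mu/\|y\|_2)_+\,y$ denote soft thresholding.

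The family $\mathcal D$ consists of the following rules $y\mapsto y+\Phi(y)$ on a tile:

- apply $\mathsf S_\mu$ to each coordinate, where $\mu\in\{0,1,\dots,n^2\}$;
- partition the tile into cubes of side $L_j$ and apply $y\mapsto y+\phi_j(y)$ on each, where $j$, $\#\Lambda_{L_j}$, $\sup\|\phi_j\|_2$ and $\sup|\operatorname{div}\phi_j|$ are all at most $n$.

Divergences refer to real coordinates. The default rule $\Phi_*$ is thresholding at $\mu=n^2$.

*Selection.* On each tile let $\hat\Phi\in\mathcal D$ minimize

$$\|\Phi(y_G)\|_2^2+\operatorname{div}\Phi(y_G)+N^{3/4}\mathbf 1(\Phi\ne\Phi_*),\tag{11}$$

and set $\hat\theta_G=y_G+\hat\Phi(y_G)$. The estimator is

$$\hat f_\varepsilon=2\varepsilon\operatorname{Re}\sum_{\lambda\in\Lambda^\varepsilon}\hat\theta_\lambda h_\lambda.\tag{12}$$

Criterion (11) is a penalized form of Stein's unbiased risk estimate [13]. Combining a data-driven rule with a high default threshold follows SureShrink [6] and Zhang [16]. Averaging (12) over $\zeta$ removes the randomization without increasing the risk.

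**Proposition 1.** *There is $C=C(d)$ such that, for every real $f\in L^2$ and every tile $G$,*

$$\mathbb E\|\hat\theta_G-\theta_G\|_2^2\le\min_{\Phi\in\mathcal D}\Big\{\mathbb E\|y_G+\Phi(y_G)-\theta_G\|_2^2+2N^{3/4}\mathbf 1(\Phi\neq\Phi_*)\Big\}+Ce^{-N^{1/3}}.\tag{13}$$

The main result is the following.

**Theorem 2.** *Let $0<p<\infty$, and let $g$ be a real Schwartz window of norm one.*

*(i) The limit $\rho_{g,p}=\lim_{L\to\infty}\rho_L$ exists locally uniformly and does not depend on $h$. For every $\beta>0$ satisfying (4), the constant $\kappa_{g,p}(\beta)=\kappa(\rho_{g,p},\beta)$ is positive and finite, and*

$$|\kappa(\rho_L,\beta)-\kappa_{g,p}(\beta)|\le CL^{-c}$$

*with $C,c>0$ independent of $L$.*

*(ii) For every admissible weight satisfying (4) and every $A>0$, as $\varepsilon\downarrow0$,*

$$\inf_{\tilde f}\sup_{f\in\mathcal B}\mathbb E_f\|\tilde f-f\|_2^2\ \sim\ \sup_{f\in\mathcal B}\mathbb E_f\|\hat f_\varepsilon-f\|_2^2\ \sim\ \kappa_{g,p}(\beta)\,\Omega^{\frac\beta{1+\beta}}\,\varepsilon^2\Big(\frac A\varepsilon\Big)^{\frac p{1+\beta}}.\tag{14}$$

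*The infimum is over all, possibly randomized, estimators in (2). The estimator $\hat f_\varepsilon$ does not depend on $g$, $p$, $m$ or $A$.*

### *Isotropic weight function*

For $m_s(z)=(1+\|z\|_2^2)^{s/2}$ we have $m_\infty(z)=\|z\|_2^s$, $\gamma=2d/s$ and $\Omega=\pi^d/d!$.

**Corollary 3.** *Let $m=m_s$ with $s>d(1-2/p)_+$. Then the minimax risk over $\mathcal B$ and the maximal risk of $\hat f_\varepsilon$ are both asymptotically equal to (3).*

### *Anisotropic weight function*

For $m_{u,v}(z)=(1+\|x\|_2^2)^{u/2}+(1+\|\omega\|_2^2)^{v/2}$ we have $m_\infty(z)=\|x\|_2^u+\|\omega\|_2^v$ and $\gamma=d/u+d/v$. The identity $\int e^{-m_\infty}=\Omega\,\Gamma(1+\gamma)$ gives

$$\Omega=\frac{\pi^d\,\Gamma(1+d/u)\,\Gamma(1+d/v)}{\Gamma(1+d/2)^2\,\Gamma(1+d/u+d/v)}.$$

**Corollary 4.** *Let $m=m_{u,v}$ with $u,v>0$, assume (4), and put $D=d(u+v)+puv$. Then the minimax risk and the maximal risk of $\hat f_\varepsilon$ are both asymptotically equal to*

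$$\kappa_{g,p}\Big(\frac{puv}{d(u+v)}\Big)\,\Omega^{\frac{puv}D}A^{\frac{pd(u+v)}D}\,\varepsilon^{\frac{(2-p)d(u+v)+2puv}D}.$$

*Remark.* These corollaries sharpen Theorems 3–5 of [3]. The condition $u,v>0$ is necessary. If $u=0$, for example, the ball contains infinitely many orthogonal translates of one function, and by Fano's lemma the minimax risk does not tend to zero.

## IV. THE CONSTANT AND THE UNCERTAINTY PRINCIPLE

For $p<2$ let

$$b_{g,p}=\inf\{\|V_gF\|_p^p:\ F\in L^2(\mathbb R^d;\mathbb C),\ \|F\|_2=1\}.$$

Since $|V_gF|\le1=\|V_gF\|_2$, we have $b_{g,p}\ge1$. Lieb's inequality [11] states that $b_{g,p}\ge(2/p)^d$ for $1\le p<2$. For the Gaussian window $\varphi(x)=2^{d/4}e^{-\pi\|x\|_2^2}$, Carlen's inequality [2] gives $b_{\varphi,p}=(2/p)^d$ for all $0<p<2$.

**Theorem 5.** *(i) For all $p$ and all $\tau>0$,*

$$\rho_{g,p}\big(\Gamma(1+p/2)\,\tau^{p/2}\big)\ge\frac{\tau}{1+\tau}.$$

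*(ii) For $p=2$ and every window,*

$$\rho_{g,2}(a)=\frac a{1+a},\qquad\kappa_{g,2}(\beta)=(1+\beta)^{\frac1{1+\beta}}\Big(\frac\beta{2+\beta}\Big)^{\frac\beta{1+\beta}}.$$

*(iii) For $0<p<2$,*

$$\rho_{g,p}(a)\sim\frac{a\,(\log(1/a))^{1-p/2}}{b_{g,p}}\quad(a\downarrow0),\qquad\kappa_{g,p}(\beta)\sim\frac1{b_{g,p}}\Big(\frac{2-p}{2e\beta}\Big)^{1-p/2}\quad(\beta\downarrow0).$$

*Moreover, $\sup_gb_{g,p}=\infty$.*

*Remark.* The constant in (ii) is Pinsker's; compare [1, Theorem 4]. By (iii), its independence of the window fails for every $p<2$. For the Gaussian window, the constant in (3) satisfies

$$\kappa_{\varphi,p}\Big(\frac{ps}{2d}\Big)\sim\Big(\frac p2\Big)^d\Big(\frac{d(2-p)}{e\,p\,s}\Big)^{1-p/2},\qquad s\downarrow0.$$

For $1\le p<2$, Lieb's inequality shows that the Gaussian window gives the hardest estimation problem in this limit.

## V. CONCLUSIONS AND OUTLOOK

The asymptotic minimax risk over a modulation ball depends on the weight only through the volume of its sublevel sets, and on the window only through the function $\rho_{g,p}$. Ignorance of these parameters costs nothing to first order.

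For $p\neq2$ and fixed $\beta$ we have no closed form for the constant. It is the limit of the block values $\kappa(\rho_L,\beta)$, with a polynomial error bound. The estimator is designed for the asymptotic statement, and we make no claim about its computational efficiency. Practical versions, mixed norms and $\alpha$-modulation spaces remain to be studied.

## VI. PROOFS

Unless indicated otherwise, $C$, $c$ and the constants implied by $\lesssim$ depend only on $d,p,g,h,m$. In particular they do not depend on $L$. We write

$$q=\min(p,2),\qquad\delta=L^{-\min(1,p)/4},\qquad k_r(z)=(1+\|z\|_2)^{-r}.$$

The triangle inequality, or subadditivity of $\|\cdot\|_p^p$ when $p<1$, gives for $0<\eta\le1$

$$\|X\|_p\lesssim B,\ \ \|X'\|_p\lesssim\eta B\quad\Longrightarrow\quad\|X+X'\|_p^p\le\|X\|_p^p+C\eta^{\min(1,p)}B^p.\tag{15}$$

We use the orthogonality relations $\langle V_gF,V_{g'}F'\rangle=\langle F,F'\rangle\overline{\langle g,g'\rangle}$, and the fact that the STFT of two Schwartz functions decreases rapidly [10, Chapters 3 and 11].

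### *A. Localization in the time-frequency plane*

The first lemma is standard [9, 10]. We include a proof because we need uniformity in the weight. The step for $p<1$ is Peetre's maximal function argument.

**Lemma 6.** *Let $k\ge0$ be rapidly decreasing, and let $w>0$ satisfy $w(z)\le C_0(1+\|z-z'\|_2)^{r_0}w(z')$ for all $z,z'$. Then, for $F\in L^2$ and all sequences $\theta$,*

$$\sum_\lambda|(UF)_\lambda|^pw(\lambda)\lesssim\int|V_gF|^pw,\tag{16}$$

$$\int\Big(\sum_\lambda k(z-\lambda)|\theta_\lambda|\Big)^pw(z)\,dz\lesssim\sum_\lambda|\theta_\lambda|^pw(\lambda).\tag{17}$$

*The integral in (17) may be replaced by the sum over $z\in\Lambda$. The constants may depend on $k$, but depend on $w$ only through $C_0$ and $r_0$.*

*Proof.* Take $r$ large. By subadditivity or Jensen's inequality,

$$\Big(\sum_\lambda k(z-\lambda)|\theta_\lambda|\Big)^p\lesssim\sum_\lambda k_r(z-\lambda)|\theta_\lambda|^p.$$

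Integrating or summing against $w$ gives (17).

Let $H=|V_gF|*k_r$, a bounded function. The orthogonality relations give $|V_hF|+|V_gF|\lesssim H$. If $p\ge1$, then $H^p\lesssim|V_gF|^p*k_r$ by Jensen's inequality. If $p<1$, use

$$|V_gF(z')|\,k_r(z-z')\lesssim H(z')k_r(z-z')\le H(z)$$

to obtain $H\lesssim H^{1-p}\,(|V_gF|^p*k_{rp})$. In both cases $|V_hF|^p\lesssim|V_gF|^p*k_{r\min(1,p)}$, and summation against $w$ gives (16). $\square$

Writing $\theta=UU^*\theta+(\theta-P\theta)$, we deduce from (16) that

$$\|\theta\|_p^p\lesssim J_L(\theta).\tag{18}$$

An admissible weight satisfies $m\asymp1+\sum_i|z_i|^{1/\gamma_i}$. Hence Lemma 6 applies to $w=m^p$, and we can fix $r>2d$ with $m^p*k_r\lesssim m^p$. Let

$$\chi(z)=\min\{1,\ L^{-1/2}\operatorname{dist}(z,Q^c)\}.$$

This function is positive on $\Lambda_L$, and equals one at all but $CL^{2d-1/2}$ points of $\Lambda_L$. For $\nu\in2\mathbb Z^{2d}$ put $Q_\nu=\nu+Q$, $\chi_\nu=\chi(\cdot-\nu)$ and $w_\nu=\mathbf 1_{Q_\nu}*k_r$. In the next two proofs, $k(z)=\|z\|_2(|V_gh(z)|+|V_hh(z)|)$.

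**Lemma 7** (Cutting). *For $F\in L^2$,*

$$J_L(\chi_\nu UF)\le\int_{Q_\nu}|V_gF|^p+C\delta\int|V_gF|^pw_\nu.\tag{19}$$

*Proof.* Let $\theta=UF$ and $B^p=\int|V_gF|^pw_\nu$. Since $F=U^*\theta$,

$$V_gU^*(\chi_\nu\theta)(z)-\chi_\nu(z)V_gF(z)=\sum_\lambda(\chi_\nu(\lambda)-\chi_\nu(z))\,\theta_\lambda V_gh_\lambda(z).$$

The modulus of the right side is at most

$$L^{-1/2}\sum_\lambda\big(\mathbf 1_{Q_\nu}(z)+\mathbf 1_{Q_\nu}(\lambda)\big)k(z-\lambda)|\theta_\lambda|.$$

We have $\mathbf 1_{Q_\nu}\lesssim w_\nu$, and $w_\nu$ satisfies the hypothesis of Lemma 6 with $C_0=1$ and $r_0=r$. So this error has $L^p$-norm $\lesssim L^{-1/2}B$. By (15), the first term of $J_L(\chi_\nu\theta)$ obeys the bound (19).

The same calculation with $h$ in place of $g$ and $z\in\Lambda$ gives $\|P(\chi_\nu\theta)-\chi_\nu\theta\|_p\lesssim L^{-1/2}B$. The second term is therefore $\lesssim L^{-p/4}B^p\le\delta B^p$. $\square$

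Let $L'=L+2\sqrt L$. The cubes $Q'_\nu=\nu+[-\sqrt L,L+\sqrt L)^{2d}$, $\nu\in L'\mathbb Z^{2d}$, are disjoint. Put $\bar m_\nu=\sup_{Q'_\nu}m$.

**Lemma 8** (Gluing). *Let $\theta=\sum_\nu\theta^\nu$ be a finite sum over $\nu\in L'\mathbb Z^{2d}$ with $Q'_\nu\subset\mathbb H$, where $\theta^\nu$ is supported in $Q_\nu$. Let $f=2\operatorname{Re}U^*\theta$. Then*

$$\|mV_gf\|_p^p\le2(1+C\delta)\sum_\nu\bar m_\nu^pJ_L(\theta^\nu),\tag{20}$$

$$\|\theta-P\theta\|_p^p\lesssim\delta\sum_\nu J_L(\theta^\nu).\tag{21}$$

*Proof.* Let $F=U^*\theta$ and $H=\sum_\nu\mathbf 1_{Q'_\nu}V_gU^*\theta^\nu$, and let $B^p$ be the sum in (20). Then $\|mH\|_p\le B$. Points outside $Q'_\nu$ are at distance at least $\sqrt L$ from $Q_\nu$, so

$$|V_gF-H|(z)\le L^{-1/2}\sum_\lambda k(z-\lambda)|\theta_\lambda|.$$

By (17) and (18), $\|m(V_gF-H)\|_p\lesssim L^{-1/2}B$. Since $g$ is real, $V_gf(x,\omega)=V_gF(x,\omega)+\overline{V_gF(x,-\omega)}$. The function $H$ and its reflection have disjoint supports, so (15) gives (20).

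In the same way, $\theta-P\theta$ differs from $\sum_\nu\mathbf 1_{Q'_\nu}(\theta^\nu-P\theta^\nu)$ by a sequence of $\ell^p$-norm $\lesssim L^{-1/2}\|\theta\|_p$. Now (7) and (18) give (21). $\square$

### *B. The problem on one block*

The map $y\mapsto y-\mathsf S_\mu(y)$ is the projection onto the ball of radius $\mu$. It is $1$-Lipschitz and bounded by $\mu$, whence

$$\|\mathsf S_\mu(\theta+\xi)-\theta\|_2\le\min\{\|\theta\|_2,\ \mu+\|\xi\|_2\}+(\|\xi\|_2-\mu)_+.\tag{22}$$

For a scalar circular Gaussian $\xi$ of variance at most one, $\mathbb E(|\xi|-\mu)_+^2\le\mathbb E(|\xi|^2-\mu^2)_+\le e^{-\mu^2}$. Thus

$$\mathbb E|\mathsf S_\mu(\theta+\xi)-\theta|^2\lesssim\mu^2|\theta|^q+e^{-\mu^2},\qquad\mu\ge1.\tag{23}$$

By (4) we can fix $\sigma$ with $1/(1+\beta)<\sigma<q/p$.

**Lemma 9.** *Let $X$ be a random vector with $O(V)$ coordinates and $\mathbb E\|X\|_p^p\lesssim aV$. Suppose each coordinate is observed in circular Gaussian noise of variance at most one, independent of $X$. Then $X$ can be estimated with mean squared error $\lesssim Va^\sigma$. The noise coordinates may be correlated.*

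*Proof.* Hölder's inequality gives $\mathbb E\|X\|_q^q\lesssim Va^{q/p}$. If $a<1/e$, apply (23) with $\mu^2=\log(1/a)$. Otherwise use the observations themselves. $\square$

The Bayes risk is concave in the prior, so $\rho_L$ is concave. It is also nondecreasing and at most $2^d$. For $t>0$ let $\Psi_L(t)=\sup_{a\ge0}(\rho_L(a)-ta)$, which is convex and nonincreasing. By (18) and Lemma 9,

$$\rho_L(a)\lesssim a^\sigma,\qquad0\le\Psi_L(t)\lesssim\min\{1,\ t^{-\sigma/(1-\sigma)}\}.\tag{24}$$

Bounded priors suffice in (8). Indeed, let $\Theta^R=\Theta\,\mathbf 1(\|\Theta\|_2\le R)$. Then $J_L(\Theta^R)\le J_L(\Theta)$, and applying the Bayes rule for $\Theta^R$ to $\Theta+\xi$ shows that

$$\operatorname{mmse}(\Theta)\le\operatorname{mmse}(\Theta^R)+4\,\mathbb E\big[\|\Theta\|_2^2\,\mathbf 1(\|\Theta\|_2>R)\big].$$

**Lemma 10.** *Let $\varrho$ be one of the $\rho_L$, or a locally uniform limit of them. Put $\Psi(t)=\sup_{a\geq0}(\varrho(a)-ta)$ and $\mathcal I=\int_0^\infty\Psi(t^\beta)\,dt$. Then*

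$$\kappa(\varrho,\beta)=(1+\beta)(\mathcal I/\beta)^{\beta/(1+\beta)}\lesssim1,\tag{25}$$

*and*

$$\begin{aligned}\kappa(\varrho,\beta)\,\Omega^{\frac\beta{1+\beta}}&=\sup\Big\{2\int_{\mathbb H}\varrho(a(z))\,dz:\ a\geq0,\ 2\int_{\mathbb H}a\,m_\infty^p\le1\Big\}\\&=\inf_{\tau>0}\Big\{\tau+\int_{\mathbb R^{2d}}\Psi(\tau m_\infty^p)\Big\}.\end{aligned}\tag{26}$$

*Replacing the budget $1$ by $B$ multiplies the supremum by $B^{1/(1+\beta)}$.*

*Proof.* Since $\beta\sigma/(1-\sigma)>1$, (24) gives $\mathcal I\lesssim1$. Let $\mathcal W(B)$ be the supremum with budget $B$. The substitution $a\mapsto a\circ\Delta_t^{-1}$ shows that $\mathcal W(B)=\mathcal W(1)B^{1/(1+\beta)}$. Also $\int\Psi(\tau m_\infty^p)=\tau^{-1/\beta}\Omega\mathcal I$.

Maximizing pointwise in $z$, first on bounded sets and then by monotone convergence, gives

$$\sup_{B>0}(\mathcal W(B)-B)=\int\Psi(m_\infty^p)=\Omega\mathcal I.$$

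Solving for $\mathcal W(1)$ yields $\mathcal W(1)=(1+\beta)(\Omega\mathcal I/\beta)^{\beta/(1+\beta)}$. This is also the value of the infimum in (26). The same argument on $(0,\infty)$ gives (25). $\square$

**Lemma 11.** *Fix $L$ and $t>0$. Some $\phi_j$ with block side $L$ satisfies, for all $\theta\in\mathbb C^{\Lambda_L}$,*

$$\mathbb E\|\xi+\phi_j(\theta+\xi)\|_2^2\le L^{2d}\big(\Psi_L(t)+CL^{-1/2}\big)+(1+\delta)\,t\,J_L(\chi\theta),\tag{27}$$

*where $C$ does not depend on $t$.*

*Proof.* Put $\mathcal J(\theta)=tJ_L(\chi\theta)$. From $y=\Theta+\xi$ and an independent standard noise vector $\xi'$ we can form $\chi y+(1-\chi^2)^{1/2}\xi'$, an observation of $\chi\Theta$ in standard noise. Use the Bayes estimate of $\chi\Theta$ where $\chi=1$, and use $y$ elsewhere. This shows that every bounded prior satisfies

$$\operatorname{mmse}(\Theta)-\mathbb E\mathcal J(\Theta)\le B:=L^{2d}\big(\Psi_L(t)+CL^{-1/2}\big).$$

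Restrict parameters and estimates to the ball of radius $4R$. The rules with values in this ball form a convex, weakly compact set in $L^2$ of the Gaussian measure. For finitely supported priors, the average risk minus $\mathbb E\mathcal J$ is affine in the prior. It is convex and norm continuous in the rule, hence weakly lower semicontinuous. Under these conditions the minimax theorem [8] allows us to interchange the minimum over rules and the supremum over priors. We obtain a rule $D$ with $\|D\|_2\le4R$ and

$$\mathbb E\|D(\theta+\xi)-\theta\|_2^2\le B+\mathcal J(\theta),\qquad\|\theta\|_2\le4R.$$

Let $\phi(y)=(D(y)-y)\mathbf 1(\|y\|_2\le2R)$. The risk of $y+\phi(y)$ is at most

$$\begin{cases}B+\mathcal J(\theta)+\mathbb E[\|\xi\|_2^2\mathbf 1(\|\xi\|_2>R)],&\|\theta\|_2\le R,\\ B+\mathcal J(\theta)+\#\Lambda_L,&R<\|\theta\|_2\le4R,\\ 16\,\#\Lambda_L,&\|\theta\|_2>4R.\end{cases}$$

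In the last case we used that $\|\phi\|_2\le6R$, and that $\phi(\theta+\xi)\neq0$ forces $\|\xi\|_2\ge2R$.

By (18) and the positivity of $\chi$ on $\Lambda_L$, $\mathcal J(\theta)\to\infty$ as $\|\theta\|_2\to\infty$. For large $R$ the risk is therefore at most $B+1+(1+\delta)\mathcal J(\theta)$ for all $\theta$. It is also bounded in $\theta$.

Finally, the density of $\xi$ is at most one, so $\mathbb E\|(\phi_j-\phi)(\theta+\xi)\|_2^2\le\|\phi_j-\phi\|_{L^2(dy)}^2$ for all $\theta$. A sufficiently close $\phi_j$ thus changes the risk by at most one. The two added units are absorbed in $CL^{2d-1/2}$. $\square$

We set $\Psi_L(0)=2^d$. Then (27) holds for $t=0$ with the identity rule $\mathsf S_0$.

### *C. Proofs of Proposition 1 and the upper bound*

*Proof of Proposition 1.* Dropping the index $G$, the loss of $\Phi$ is

$$\|\xi\|_2^2+\|\Phi(y)\|_2^2+\operatorname{div}\Phi(y)+Z(\Phi),\qquad Z(\Phi)=2\operatorname{Re}\langle\xi,\Phi(y)\rangle-\operatorname{div}\Phi(y).$$

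The variable $Z(\Phi)$ is a sum of at most $N$ independent terms, one for each block. They are centred, by Gaussian integration by parts. Each is bounded by $Cn^2(1+\|\xi'\|_2)$, where $\xi'$ is the noise in a block of at most $n$ coordinates. So each has sub-Gaussian norm $\lesssim n^3$. Hoeffding's inequality for sub-Gaussian sums [15, Section 2.6] gives

$$\mathbb P\Big(\max_{\Phi\in\mathcal D}|Z(\Phi)|>\tfrac12N^{3/4}\Big)\lesssim n^2\exp(-cN^{1/2}n^{-6}).$$

Outside this event, (11) shows that the loss of $\hat\Phi$ is at most that of $\Phi_*$, and exceeds that of any other rule by at most $2N^{3/4}$. The loss never exceeds $2\|\xi\|_2^2+2Nn^4$. Since $N\ge16^n$, the Cauchy–Schwarz inequality bounds the contribution of the exceptional event by $Ce^{-N^{1/3}}$. $\square$

From now on we divide signals and estimators by $\varepsilon$. The noise level becomes one, and $\mathcal B$ becomes

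$$\mathcal B_T=\{f:\|mV_gf\|_p^p\le T^{p+\gamma}\},\qquad T^\gamma=(A/\varepsilon)^{p/(1+\beta)}.$$

Write $\mathcal K_L=\kappa(\rho_L,\beta)\,\Omega^{\beta/(1+\beta)}$. We show that, for each fixed $L$,

$$\limsup_{\varepsilon\downarrow0}\ T^{-\gamma}\sup_{f\in\mathcal B_T}\mathbb E_f\|\hat f_\varepsilon-f\|_2^2\le\mathcal K_L+CL^{-c}.\tag{28}$$

*Proof of (28).* All estimates below are uniform in $f\in\mathcal B_T$. Admissibility gives

$$m(\Delta_Tz)/T\to m_\infty(z)\quad\text{locally uniformly}.\tag{29}$$

Let $m_G=\inf_Gm$. Tiles have side $T^{o(1)}$. Hence, for small $\varepsilon$ and all $t\ge1$, the tiles with $m_G\le tT$ have total volume $\lesssim(tT)^\gamma$. Likewise $\#\{\lambda:m(\lambda)\le tT\}\lesssim(tT)^\gamma$.

Let $\theta=Uf$. By (16), and Hölder's inequality on dyadic shells when $p>2$,

$$\sum_{m(\lambda)\ge tT}|\theta_\lambda|^q\lesssim T^\gamma t^{-c_0}\quad(t\ge1),\qquad c_0=q-\gamma(1-q/p).\tag{30}$$

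Here $c_0>0$ by (4). Since $K$ grows faster than every power of $T$, (30) shows that the coefficients in $\mathbb H$ outside $\Lambda^\varepsilon$ have bounded $\ell^q$-norm, hence bounded $\ell^2$-norm. By (6) and $\|U^*\|=1$,

$$\|\hat f_\varepsilon-f\|_2^2\le2\sum_G\|\hat\theta_G-\theta_G\|_2^2+O(1).$$

Apply Proposition 1. There are $e^{O(n^3)}$ tiles, so the exponential remainders sum to $o(1)$. Put $M=L^{1/(4\gamma)}$ and $M_\varepsilon=n^{5/c_0}$. The penalties on tiles with $m_G\le M_\varepsilon T$ sum to at most $C(M_\varepsilon T)^\gamma N^{-1/4}=o(T^\gamma)$. It remains to choose a comparison rule on each tile.

*Tiles with $m_G>M_\varepsilon T$.* Use $\Phi_*$, which carries no penalty. By (23) and (30), the total risk is

$$\lesssim n^4T^\gamma M_\varepsilon^{-c_0}+K^{2d}e^{-n^4}=o(T^\gamma).$$

*Tiles with $MT<m_G\le M_\varepsilon T$.* If $2^{j-1}T<m_G\le2^jT$, use the threshold $\mu=j$, which is available for small $\varepsilon$. The total risk is

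$$\lesssim T^\gamma\sum_{2^j>M}\big(j^22^{-jc_0}+2^{j\gamma}e^{-j^2}\big)\lesssim T^\gamma M^{-c_0/2}.$$

*Tiles with $m_G\le MT$.* Fix $\tau,\eta>0$, and let $t_G$ be $\tau(m_G/T)^p$ rounded down to a multiple of $\eta$. Use the rule of Lemma 11 with $t=t_G$. The values $t_G$ lie in a fixed finite set, so these rules all belong to $\mathcal D$ for small $\varepsilon$.

We sum (27) over the blocks $Q_\nu$ of these tiles. By Lemma 7 and the symmetry of $m|V_gf|$ in $\omega$,

$$\begin{aligned}\sum_G\sum_{Q_\nu\subset G}t_GJ_L(\chi_\nu\theta)&\le\tau T^{-p}\Big(\int_{\mathbb H}|V_gf|^pm^p+C\delta\int|V_gf|^p\,(m^p*k_r)\Big)\\&\le\tau T^\gamma(\tfrac12+C\delta).\end{aligned}$$

The sets $\Delta_T^{-1}G$ stay in a fixed compact set and have diameters tending to zero. So (29) and the monotonicity of $\Psi_L$ give, for small $\varepsilon$,

$$T^{-\gamma}\sum_G\operatorname{vol}(G)\,\Psi_L(t_G)\le\int_{\mathbb H\cap\{m_\infty\le2M\}}\Psi_L\big((\tau m_\infty^p-2\eta)_+\big).$$

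As $\eta\downarrow0$, bounded convergence shows that the limit of the right side is at most $\frac12\int\Psi_L(\tau m_\infty^p)$.

Altogether, the left side of (28) is at most

$$(1+C\delta)\tau+\int\Psi_L(\tau m_\infty^p)+CM^\gamma L^{-1/2}+CM^{-c_0/2},$$

with $C$ independent of $\tau$. Taking the infimum over $\tau$ and using Lemma 10 proves (28). $\square$

### *D. Proof of the lower bound*

We show that, for each fixed $L$,

$$\liminf_{\varepsilon\downarrow0}\ T^{-\gamma}\inf_{\tilde f}\sup_{f\in\mathcal B_T}\mathbb E_f\|\tilde f-f\|_2^2\ge\mathcal K_L-CL^{-c}.\tag{31}$$

*Choosing an allocation.* Let $M=L^{c_1}$, with $c_1>0$ so small that $M^\gamma(\delta M^p)^\sigma\le L^{-c}$ for some $c>0$. Let $a$ satisfy the budget constraint in (26). The region $\{m_\infty\le1/M\}$ contributes at most $CM^{-\gamma}$ to $\int_{\mathbb H}\rho_L(a)$. By (24) and Hölder's inequality, the region $\{m_\infty\ge M\}$ contributes

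$$\lesssim\Big(\int_{\mathbb H}a\,m_\infty^p\Big)^\sigma\Big(\int_{m_\infty\ge M}m_\infty^{-p\sigma/(1-\sigma)}\Big)^{1-\sigma}\lesssim M^{-c}.$$

Discard these regions and approximate $a$ in $L^1$ on the remaining bounded set. Since $\rho_L$ is bounded and uniformly continuous, Lemma 10 provides a step function $a=\sum_ia_i\mathbf 1_{E_i}$ such that

$$2(1+C\delta)\int a\,m_\infty^p<1,\qquad2\int\rho_L(a)\ge\mathcal K_L-C'L^{-c}.\tag{32}$$

Here $C$ is the constant in (20), and the $E_i$ are finitely many disjoint closed boxes in $\mathbb H\cap\{1/M<m_\infty<M\}$. In particular $\int a\le M^p$.

*The prior.* For each $i$ choose a bounded prior on $\mathbb C^{\Lambda_L}$ with $\mathbb EJ_L\le a_iL^{2d}$ and Bayes risk at least $(1-\delta)L^{2d}\rho_L(a_i)$. For every $\nu\in L'\mathbb Z^{2d}$ with $Q'_\nu\subset\Delta_TE_i$, place an independent copy $\Theta^\nu$ of this prior on $Q_\nu$. The number of such $\nu$ is asymptotic to $T^\gamma\operatorname{vol}(E_i)/(L')^{2d}$. Put

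$$\Theta=\sum_\nu\Theta^\nu,\qquad F=U^*\Theta,\qquad f=2\operatorname{Re}F.$$

Bayes risks add over independent blocks, and $L/L'=1-O(L^{-1/2})$. Hence

$$\liminf_{T\to\infty}\ 2T^{-\gamma}\operatorname{mmse}(\Theta)\ge\mathcal K_L-CL^{-c}.\tag{33}$$

*Bounding the modulation norm.* By (29), the sum $\sum_\nu\bar m_\nu^pJ_L(\Theta^\nu)$ has mean at most $T^{p+\gamma}(\int a\,m_\infty^p+o(1))$. For the fixed block priors its variance is $O(T^{2p+\gamma})$. Chebyshev's inequality, (20) and (32) show that $\mathbb P(f\in\mathcal B_T)\to1$.

Also $\|f\|_2^2\le C_1T^\gamma$ almost surely, where $C_1$ depends on the block priors and the boxes but not on $T$. Given an estimator $\tilde f$, let $\bar f$ be its projection onto the set of real functions satisfying this bound. Then

$$\mathbb E\|\bar f-f\|_2^2\le\sup_{f'\in\mathcal B_T}\mathbb E_{f'}\|\tilde f-f'\|_2^2+4C_1T^\gamma\,\mathbb P(f\notin\mathcal B_T).\tag{34}$$

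*From signals to coefficients.* Suppose we observe $y=\Theta+\xi$ on all of $\Lambda$. Let $\Pi$ be the orthogonal projection onto functions whose Fourier transform is supported in $\{\omega_1\ge0\}$. The atoms in $F$ have $\omega_1\ge\sqrt L\ge2$, so $\Pi F=F$ and $\Pi f=F$. For real $\psi\in L^2$ we have $\|\Pi\psi\|_2^2=\frac12\|\psi\|_2^2$. Therefore, conditionally on $\Theta$,

$$Y(\psi)=2\operatorname{Re}\langle y,U\Pi\psi\rangle$$

is a real-linear Gaussian process with mean $\langle f,\psi\rangle$ and variance $\|\psi\|_2^2$. This is model (2) at noise level one, so $\bar f$ can be computed from $y$. It yields an estimate of $P\Theta$ with

$$\|U\Pi\bar f-P\Theta\|_2^2=\tfrac12\|\bar f-f\|_2^2.$$

It remains to estimate $(I-P)\Theta$ on the $O(M^\gamma T^\gamma)$ coordinates where $\Theta$ may be nonzero. Each coordinate of $(I-P)y$ observes the corresponding coordinate of $(I-P)\Theta$ in circular noise of variance at most one. By (21), $\mathbb E\|(I-P)\Theta\|_p^p\lesssim\delta M^pT^\gamma$. Lemma 9 gives an estimate with mean squared error $\lesssim M^\gamma T^\gamma(\delta M^p)^\sigma\le L^{-c}T^\gamma$.

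Adding the two estimates on these coordinates, we obtain

$$\operatorname{mmse}(\Theta)^{1/2}\le\big(\tfrac12\mathbb E\|\bar f-f\|_2^2\big)^{1/2}+\big(CL^{-c}T^\gamma\big)^{1/2}.$$

Together with (33), (34) and $\mathcal K_L\lesssim1$, this proves (31). $\square$

### *E. Conclusion of the proof of Theorem 2*

Consider the minimax risk and the maximal risk of $\hat f_\varepsilon$, both divided by $T^\gamma$. By (28) and (31), all their limit points lie within $CL^{-c}$ of $\mathcal K_L$, for every $L$. Hence both converge to the same finite limit $\mathcal K$, and $|\mathcal K_L-\mathcal K|\le CL^{-c}$. Being a limit of minimax risks, $\mathcal K$ does not depend on $h$.

Every $\beta>0$ satisfying (4) arises from a weight $m_s$. For each such $\beta$, (25) therefore shows that

$$\int_0^\infty\Psi_L(t^\beta)\,dt=\frac1\beta\int_0^\infty\Psi_L(t)\,t^{1/\beta-1}\,dt$$

converges to a limit independent of $h$.

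Concavity and (24) give $|\rho_L(a)-\rho_L(a')|\lesssim|a-a'|^\sigma$. So every subsequence of $(\rho_L)$ has a further subsequence converging locally uniformly to a concave, nondecreasing function $\varrho$. Along it, $\Psi_L$ converges to the corresponding $\Psi$, because the supremum defining $\Psi_L(t)$ can be restricted to $a\le2^d/t$.

By (24) and dominated convergence, the Mellin transform of $\Psi$ on an open interval is the same for all subsequences and all $h$. Uniqueness of the Mellin transform determines $\Psi$, and hence $\varrho(a)=\inf_{t>0}(\Psi(t)+ta)$. This proves that $\rho_L$ converges to a limit $\rho_{g,p}$ independent of $h$.

By (25), $\mathcal K=\kappa_{g,p}(\beta)\,\Omega^{\beta/(1+\beta)}$. Positivity follows from Theorem 5(i), whose proof uses only the convergence just established. Multiplying the risks by $\varepsilon^2$ gives (14). $\square$

### *F. Proof of Theorem 5*

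Write $\rho=\rho_{g,p}$ and $b=b_{g,p}$.

*Part (i).* Let $\zeta$ be standard noise on a finite set $S\subset\Lambda$, and put $F=\sqrt\tau\,U^*\zeta$ and $\Theta=\chi UF$. Each $V_gF(z)$ is circular Gaussian with variance at most $\tau$. Lemma 7 gives

$$\mathbb EJ_L(\Theta)\le(1+C\delta)\,\Gamma(1+p/2)\,\tau^{p/2}L^{2d}.$$

The covariance of $\Theta$ is $\tau\Sigma$ with $0\le\Sigma\le I$, so

$$\operatorname{mmse}(\Theta)=\operatorname{tr}\big(\tau\Sigma(I+\tau\Sigma)^{-1}\big)\ge\frac\tau{1+\tau}\operatorname{tr}\Sigma.$$

As $S\uparrow\Lambda$, $\operatorname{tr}\Sigma\to2^{-d}\sum_\lambda\chi(\lambda)^2\ge(1-CL^{-1/2})L^{2d}$. Let $L\to\infty$ and use the continuity of $\rho$.

*Part (ii).* Let $p=2$, and let $\Theta$ satisfy the constraint in (8). We have $\|P\Theta\|_2=\|V_gU^*\Theta\|_2$, and $\mathbb E\|P\xi\|_2^2=L^{2d}$ for standard noise on $\Lambda_L$. The estimate $tP(\Theta+\xi)$ therefore shows that

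$$\rho_L(a)\le(1-t)^2a+aL^{-1/2}+t^2.$$

Taking $t=a/(1+a)$ and using (i) gives $\rho(a)=a/(1+a)$. Hence $\Psi(t)=(1-\sqrt t)_+^2$ and $\mathcal I=\beta^2/((1+\beta)(2+\beta))$. Now apply (25).

*Part (iii), upper bound on $\rho$.* Fix $0<\eta<1$ and a large block side $L_0$, and let $L\ge L_0$. In this step $Q_\nu$ and $\chi_\nu$ refer to the side $L_0$. Let $\Theta$ satisfy the constraint in (8), and put $F=U^*\Theta$ and $\theta=UF=P\Theta$. Decompose

$$\mathbf 1_{Q_\nu}\Theta=P(\chi_\nu\theta)+(I-P)(\chi_\nu\theta)+(\mathbf 1_{Q_\nu}-\chi_\nu)\theta+\mathbf 1_{Q_\nu}(\Theta-\theta).$$

For each term, sum $\|\cdot\|_2^p$ over $\nu\in2\mathbb Z^{2d}$ and divide by $(L_0/2)^{2d}$. This averages over the partitions of $\mathbb R^{2d}$ given by the cosets of $L_0\mathbb Z^{2d}$ in $2\mathbb Z^{2d}$.

By the definition of $b$,

$$\|P(\chi_\nu\theta)\|_2^p=\|U^*(\chi_\nu\theta)\|_2^p\le b^{-1}J_{L_0}(\chi_\nu\theta).$$

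By Lemma 7, the first term thus contributes at most $b^{-1}(1+CL_0^{-c})J_L(\Theta)$. For the others use $\|\cdot\|_2\le\|\cdot\|_p$. The second contributes $\lesssim L_0^{-p/4}J_L(\Theta)$, again by Lemma 7. Each lattice point lies in the region $\{0<\chi_\nu<1\}$ for a fraction $O(L_0^{-1/2})$ of the partitions, so by (16) the third contributes $\lesssim L_0^{-1/2}J_L(\Theta)$. The fourth contributes at most $L^{-p/4}J_L(\Theta)$.

By (15), if $L_0$ is large then one of the partitions satisfies

$$\mathbb E\sum_\nu\|\mathbf 1_{Q_\nu}\Theta\|_2^p\le(b^{-1}+\eta)\,aL^{2d}.$$

Apply $\mathsf S_\mu$ to each of its blocks in $\Lambda_L$, with $\mu^2=(1+\eta)\log(1/a)$. A block has at most $N_0=2^dL_0^{2d}$ coordinates, so its noise $\xi'$ satisfies $\mathbb E(\|\xi'\|_2-\mu)_+^2\le C_{\eta,L_0}a$. By (22), and letting $L\to\infty$,

$$\rho(a)^{1/2}\le\big((b^{-1}+\eta)\,a\,(\mu+\sqrt{N_0})^{2-p}\big)^{1/2}+(C_{\eta,L_0}a)^{1/2}.$$

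Now let $a\downarrow0$ and then $\eta\downarrow0$.

*Lower bound on $\rho$.* We use the spike priors of [5], with a nearly extremal atom as the spike. By Lemma 6, finite frame expansions approximate any $F\in L^2$ with $V_gF\in L^p$ in both relevant norms. So there is a Schwartz function $F_0$ with $\|F_0\|_2=1$ and $\|V_gF_0\|_p^p\le b+\eta$.

Consider $F=\sum_\nu X_\nu\pi(\nu)F_0$. The sum runs over those $\nu\in L_0\mathbb Z^{2d}$ for which the cutoff $\chi$ of side $L$ equals one on $\nu+[-L_0/2,L_0/2)^{2d}$. Their number is asymptotic to $(L/L_0)^{2d}$ as $L\to\infty$.

Split $V_gF_0$ and $UF_0$ into their restrictions to $[-L_0/2,L_0/2)^{2d}$ and remainders. The translated restrictions have disjoint supports, and the remainders are bounded by $L_0^{-1}$ times a fixed rapidly decreasing function. For large $L_0$, (17) with exponents $p$ and $2$ therefore gives, for all vectors $X$,

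$$\|V_gF\|_p^p\le(b+2\eta)\|X\|_p^p,\qquad\|\chi UF\|_2\ge(1-\eta)\|X\|_2.\tag{35}$$

Let the $X_\nu$ be independent, equal to $\mu$ with probability $\alpha$ and zero otherwise, where $\mu^2=(1-\eta)\log(1/\alpha)$. Put $\Theta=\chi UF$. By Lemma 7 and (35), for large $L$ it satisfies the constraint in (8) with

$$a=(b+3\eta)\,\alpha\mu^pL_0^{-2d}.$$

Since $\Theta$ is linear in $X$, (35) also gives $\operatorname{mmse}(\Theta)\ge(1-\eta)^2\sum_\nu\mathbb E\operatorname{Var}(X_\nu\mid\Theta+\xi)$.

If all other $X_{\nu'}$ are revealed, $X_\nu$ is observed along a vector of norm at most one. Each summand is thus at least the Bayes risk for observing $X_\nu+Z$ with $Z\sim\mathcal N(0,1/2)$. Given $X_\nu=\mu$, the posterior odds of this value are $\frac\alpha{1-\alpha}e^{\mu^2+2\mu Z}$, which tend to zero in probability as $\alpha\downarrow0$. That Bayes risk is therefore at least $(1-o(1))\alpha\mu^2$. Letting $L\to\infty$ for fixed $\alpha$, we find

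$$\rho(a)\ge(1-o(1))\,\frac{(1-\eta)^2}{b+3\eta}\,a\,\mu^{2-p},\qquad\alpha\downarrow0.$$

All small $a$ arise in this way, and $\log a\sim\log\alpha$. Letting $\eta\downarrow0$ completes the asymptotics of $\rho$.

*Asymptotics of the constant.* Put $\vartheta=1-p/2$. For large $t$, the inequality $\rho(a)>ta$ forces $a\le\exp(-((1-\eta)bt)^{1/\vartheta})$. At $a=\exp(-((1+\eta)bt)^{1/\vartheta})$ we have $\rho(a)-ta\ge\eta ta/2$. Hence $\log\Psi(t)\sim-(bt)^{1/\vartheta}$ as $t\to\infty$.

Since $\Psi$ is positive, bounded and monotone, it lies between constant multiples of the two functions $\exp(-((1\pm\eta)bt)^{1/\vartheta})$, for every $\eta$. For $b'>0$,

$$\int_0^\infty\exp\big(-(b't^\beta)^{1/\vartheta}\big)\,dt=(b')^{-1/\beta}\,\Gamma(1+\vartheta/\beta).$$

Stirling's formula now gives $\mathcal I^\beta\sim b^{-1}(\vartheta/(e\beta))^\vartheta$ as $\beta\downarrow0$. By (25), $\kappa_{g,p}(\beta)\sim\mathcal I^\beta$.

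*Dependence on the window.* By the orthogonality relations, the symplectic Fourier transform of $|V_gF|^2$ has modulus $|V_FF|\,|V_gg|$. For $\|F\|_2=1$, Plancherel's theorem and the Cauchy–Schwarz inequality give

$$\|V_gF\|_4^4=\int|V_FF|^2|V_gg|^2\le\|V_gg\|_4^2.$$

Interpolating $\|V_gF\|_2=1$ between the exponents $p$ and $4$ shows that $b_{g,p}\to\infty$ whenever $\|V_gg\|_4\to0$.

Take a real smooth $\psi$ of norm one, supported in the ball of radius $1/4$, and let $g=j^{-1/2}\sum_{l=1}^j\psi(\cdot-2^le_1)$. The nonzero differences $2^l-2^{l'}$ are distinct integers, so

$$\|V_gg\|_4^4=\int|V_\psi\psi(x,\omega)|^4\Big|\frac1j\sum_{l=1}^je^{2\pi i2^l\omega_1}\Big|^4dx\,d\omega+\frac{j-1}{j^3}\|V_\psi\psi\|_4^4.$$

The normalized exponential sum is periodic, bounded by one, and has mean square $1/j$. Both terms therefore tend to zero as $j\to\infty$. $\square$
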